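# Online Cloud Resource Provisioning Under Cost Budget: The Exact Price of Imprecise Utility Forecasts

Claude

*Autonomous unpublished manuscript*

***Abstract*—An enterprise spends a hard budget on cloud resources over an unknown horizon. Its utility functions are adversarial and need not be concave. Before each slot it has a forecast of the marginal utility that is accurate within a factor $c$, and the forecasts lie in a known range of ratio $\theta$. The known competitive ratio is $c(1+\ln\theta)$. We determine how much of the factor $c$ is necessary when the algorithm may randomize and sees each utility function after its slot. Let the budget be $N$ times the per-slot spending limit, and let the benchmark be the best of $K$ arbitrary budget-feasible policies. We give an exact formula for the optimal competitive ratio as $N,K\to\infty$ with $(\ln K)/N\to h$. It rises continuously from $1+\ln\theta+\ln c$ at $h=0$ to $c(1+\ln\theta)$ at $h=\infty$. In the same limit, we characterize all vectors of ratios that one algorithm can guarantee against several policy classes at once.**

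## I. Introduction

Enterprises rent computing capacity on markets where prices and demand change from hour to hour. The rent is often paid from a budget fixed in advance. Each spending decision rests on a forecast of the quality of service (QoS) that the money will buy, and the true value becomes clear only afterwards.

Liu, Chen, Liu, and Yang [1] formalized this as the online resource provisioning problem (ORP). The marginal utility in slot $t$ lies in $[p_t,cp_t]$, only the forecast $p_t$ is known at decision time, and forecasts vary by a factor of at most $\theta$. Their algorithms CRT and PARL are $c(1+\ln\theta)$-competitive when the budget is an integer multiple of the per-slot limit. Their lower bound is $1+\ln\theta$. In this guarantee, uncertainty about the whole future costs a logarithm, while uncertainty about the current slot costs a full factor. We ask when that factor must be paid.

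The answer depends on how much the benchmark can know. The offline optimum can exploit every individual forecast error. The best of $K$ policies, such as the best parameter setting of a price predictor, is selected with only $\ln K$ nats of hindsight. We find the optimal ratio for every amount of hindsight per unit of budget.

Two lines of work come closest. When utilities are known before the decision and are linear or concave, logarithmic ratios are known for one-way trading [2], online knapsack [3], [5], and inventory problems [4]. When rewards are revealed after the decision, adversarial bandits with knapsacks admit a ratio of $O(\log T)$ for a fixed number of resources and horizon $T$ [6], [7]. Braverman et al. [8] obtain regret $O((\sqrt T+D)\sqrt{\log K})$ against $K$ experts whose cumulative spending stays within $D$ of a common schedule. These learning results also allow unknown costs, which we do not. However, an error of order $\sqrt{T\log K}$ grows with the horizon, and it is at least of the order of the budget once $\ln K$ is proportional to the budget. To our knowledge, the optimal ratio in that regime was not known, even for linear utilities.

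This paper contributes the following. The algorithm may randomize, knows the range of the forecasts, and sees each utility function after its slot.

- **The exact ratio (Theorem 4).** Let the budget be $N$ times the per-slot limit. As $N,K\to\infty$ with $(\ln K)/N\to h$, the optimal ratio against a worst-case class of $K$ policies is
$$R(c,\theta,h)=\kappa(c,h)\ln\theta+1+\int_1^c\frac{g_h(y)}{y^2}\,dy,\qquad \kappa(c,h)=\max_{1\le y\le c}\frac{g_h(y)}{y}.\tag{1}$$
Here $g_h$, defined in (2), inverts the binary relative entropy. At $h=0$ the ratio is $1+\ln(c\theta)$, the classical ratio for linear utilities known exactly before each decision. At $h=\infty$ it is the ratio of [1].
- **All simultaneous guarantees (Theorem 4).** In the same limit, one integral inequality decides which ratios can be guaranteed together against several classes. One of the classes may be the offline optimum. The algorithm also has a finite-budget guarantee that does not depend on the horizon (Theorem 2).
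- **Other constraints (Theorem 3).** The factor $\kappa(c,h)$ bounds the cost of imprecise forecasts in any online problem with additive utilities, finite action sets, and constraints that do not depend on the utilities. This holds up to arbitrarily small slack and an additive constant, against policies whose total forecast is large enough.
- **Necessity of the two ingredients (Theorem 5).** Deterministic algorithms cannot beat $c(1+\ln\theta)$ when $K\to\infty$. Neither can algorithms that observe only their own QoS when $K/N\to\infty$.

Section II gives the model. Section III treats a fixed price of money, and Section IV treats hard constraints. Section V proves the matching lower bounds, and Section VI concludes.

## II. System Model and Problem Formulation

### A. System Model

*a) Cost and Cost Constraints:* The slots are $t=1,\dots,T$, and $T$ is unknown. We measure money in units of the per-slot limit. The enterprise spends $x_t\in[0,1]$ subject to $\sum_t x_t\le N$. In the notation of [1], $N=\Delta/\delta$. It need not be an integer.

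*b) Quality of Service:* Slot $t$ yields $f_t(x_t)$, where $f_t(0)=0$. The constants $c>1$ and $0<L\le U$ are known, and $\theta=U/L$.

**Assumption 1.** For $0\le x\le y\le1$, we have $p_t(y-x)\le f_t(y)-f_t(x)\le cp_t(y-x)$.

**Assumption 2.** For all $t$, $p_t\in[L,U]$.

*c) Policies:* A policy $\pi$ recommends amounts $x_t^\pi\in[0,1]$ with $\sum_t x_t^\pi\le N$, and its QoS is $Q^\pi=\sum_t f_t(x_t^\pi)$. The recommendations are otherwise arbitrary. A class $\Pi$ of $K$ policies has *rate* $h=(\ln K)/N$. We also allow the class of all feasible schedules, whose best member is the offline optimum. This class gives no recommendations and has $K=h=\infty$.

*d) Information Revealing Manner:* The whole input is fixed in advance. Before slot $t$, the algorithm sees $p_t$ and the recommendations. After the slot, it sees $f_t$, as when the realized price and demand are published.

Unlike the algorithms of [1], ours use this feedback, randomize, and know $L$ and $U$ separately. If only $\theta$ is known, one can use the range $[p_1/\theta,p_1\theta]$, and our upper bounds hold with $\theta^2$ in place of $\theta$.

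### B. Online Optimization Problem Formulation

Let $Q^{alg}=\sum_t f_t(x_t)$, and consider classes $\Pi_1,\dots,\Pi_k$ of sizes $K_1,\dots,K_k$.

**Definition 1.** An algorithm is $(\rho_1,\dots,\rho_k)$-competitive if it respects the budget on every run and satisfies $\rho_i\,\mathbb E[Q^{alg}]\ge Q^\pi$ for all $i$ and all $\pi\in\Pi_i$. This must hold on every input with classes of these sizes.

**Definition 2.** Fix $c,L,U,k$. Let $N\to\infty$ and $K_i\to\infty$ (possibly $K_i=\infty$), with $(\ln K_i)/N\to h_i\in[0,\infty]$. A positive vector $\rho$ is *achievable* if, for every $\gamma>0$, a $(1+\gamma)\rho$-competitive algorithm exists for all large $N$.

Let $d(q\|r)=q\ln\frac qr+(1-q)\ln\frac{1-q}{1-r}$, with values in $[0,\infty]$. For $y\in[1,c]$, put $r=(y-1)/(c-1)$ and
$$g_h(y)=1+(c-1)\max\{q\in[r,1]:d(q\|r)\le h\}.\tag{2}$$
Thus $g_0(y)=y$ and $g_\infty(y)=c$.

Call a forecast $p\in[L,U]$ *admissible for* $m$ if $p\le m\le cp$. Define
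$$G_h(m)=\max_{p\text{ admissible for }m}p\,g_h(m/p)\quad(L\le m\le cU),\qquad G_h(m)=cU\quad(m>cU).$$
As Section V shows, $G_h(m)$ is the return per unit of money that a class of rate $h$ can extract in hindsight from slots with expected return $m$.

## III. Online Algorithm Design and Analysis for a Fixed Price of Money

In this section the algorithm has no budget and pays a price $\lambda\ge L$ per unit spent. The policies keep their budgets.

Let $D_{p,m}$ be the distribution on $\{p,cp\}$ with mean $m$. For $\eta>0$ and $m\in[L,cU]$, set
$$\mu_\eta(m)=\max_{p\text{ admissible for }m}\eta\ln\mathbb E_{v\sim D_{p,m}}e^{v/\eta}.$$
Jensen's inequality gives $\mu_\eta(m)\ge m$.

Our algorithm, KINK, keeps exponential weights $w_\pi$ on the policies [9], [10]. In a slot with forecast $p$ and recommendations $x^\pi$, it considers the kinked utilities $\varphi_s(x)=px+(c-1)p(x-s)^+$ for $s\in[0,1]$. It computes
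$$a(s)=\frac{\sum_{\pi:\,x^\pi>s}w_\pi\,e^{(\varphi_s(x^\pi)-\mu x^\pi)/\eta}}{\sum_\pi w_\pi\,e^{(\varphi_s(x^\pi)-\mu x^\pi)/\eta}}\tag{3}$$
and uses $a(s)$ as the probability of spending more than $s$.

> **Algorithm 1: KINK$(\Pi,\lambda)$ with accuracy $\epsilon>0$**
>
> 1. If $K=\infty$ or $\lambda\ge cU$, spend $X_t=1$ when $\lambda\le p_t$ and $X_t=0$ otherwise, and skip the steps below.
> 2. Choose $\eta$ so that $\mu=\mu_\eta(\lambda)$ satisfies $\eta h+\mu\le(1+\epsilon)G_h(\lambda)$. Set all $w_\pi=1$.
> 3. In slot $t$, spend $X_t=1$ if $\lambda\le p_t$, and $X_t=0$ if $\lambda\ge cp_t$. Otherwise draw $Z$ uniformly from $[0,1]$ and let $X_t$ be the length of $\{s\in[0,1]:a(s)>Z\}$.
> 4. After the slot, multiply each $w_\pi$ by $\exp\big((f_t(x_t^\pi)-\mu x_t^\pi)/\eta\big)$.

The law of $X_t$ depends only on the input. The first lemma shows that Step 2 is possible and connects $G_h$ with (1).

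**Lemma 1.**

(a) For $h<\infty$ and $m\in[L,cU]$, we have $G_h(m)=\inf_{\eta>0}\{\eta h+\mu_\eta(m)\}$.

(b) For every $h\in[0,\infty]$, $G_h$ is nondecreasing, and
$$\min(m,cU)\le G_h(m)\le\kappa(c,h)\min(m,cU),\qquad\int_L^\infty\frac{G_h(m)}{m^2}\,dm=R(c,\theta,h).$$

(c) For $m>L$, the map $h\mapsto G_h(m)$ is continuous on $[0,\infty]$.

*Proof.* We use the dual formula for entropic value-at-risk [16]. For bounded $v$ with law $D$ and $0\le h<\infty$, the largest mean of $v$ under a law $D'$ with $\mathrm{KL}(D'\|D)\le h$ is $\inf_{\eta>0}\{\eta h+\eta\ln\mathbb E_De^{v/\eta}\}$. Hence
$$p\,g_h(m/p)=\inf_{\eta>0}\Big\{\eta h+\eta\ln\mathbb E_{D_{p,m}}e^{v/\eta}\Big\}.\tag{4}$$

(a) The expression in braces is continuous in $(\eta,p)$ and convex in $\eta$, and the admissible $p$ form a compact interval. Sion's minimax theorem [17] allows us to exchange $\max_p$ and $\inf_\eta$ once the expression is shown to be quasi-concave in $p$.

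Put $C(p)=\mathbb E_{D_{p,m}}e^{v/\eta}$, $b=1/(c-1)$, and $\ell=(c-1)p/\eta$. Then $C(p)=e^{p/\eta}[1+b(m/p-1)(e^\ell-1)]$. Differentiating gives
$$pe^{-p/\eta}C'(p)=b\ell(e^\ell-1)\left[\frac{m\,(b+A(\ell))}{p}-(b+1)\right],\qquad A(\ell)=\frac{e^\ell}{e^\ell-1}-\frac1\ell.$$
The numbers $A(\ell)$ and $A'(\ell)$ are the mean and variance of the density proportional to $e^{\ell u}$ on $[0,1]$. So $A\ge1/2$ and $A'\le1/4$. Also $A'=\ell^{-2}-e^\ell/(e^\ell-1)^2\le\ell^{-2}$.

It follows that $\ell A'\le\min(\ell/4,1/\ell)\le1/2\le A$, so $(b+A(\ell))/\ell$ is decreasing. Since $p$ is proportional to $\ell$, the bracket above decreases in $p$. Thus $C'$ changes sign at most once, from positive to negative, and $C$ is quasi-concave.

(b) By (4), $g_h$ is nondecreasing, concave, and upper semicontinuous on $[1,c]$, hence continuous. The same holds for $g_\infty$. Therefore $g_h(y)/y$ is quasi-concave and has a maximizer $y^*$.

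Write $p\,g_h(m/p)=m\,g_h(y)/y$ with $y=m/p$. The best admissible $y$ is the one nearest to $y^*$, so
$$G_h(m)=\begin{cases}L\,g_h(m/L),&L\le m\le y^*L,\\ \kappa(c,h)\,m,&y^*L\le m\le y^*U,\\ U\,g_h(m/U),&y^*U\le m\le cU.\end{cases}$$
Monotonicity and the two bounds follow. In the integral, the first and third pieces together give $\int_1^c g_h(y)y^{-2}dy$. The middle piece gives $\kappa(c,h)\ln\theta$, and the range $m>cU$ gives $1$.

(c) We may assume $m\le cU$. By (a), $G_h(m)$ is concave and upper semicontinuous in $h\in[0,\infty)$, hence continuous there. For every admissible $p<m$, we have $g_h(m/p)=c$ once $h$ is large. As $m>L$, the supremum of such $p$ is $\min(m,U)$. So $G_h(m)\to c\min(m,U)=G_\infty(m)$. □

The next lemma shows that randomization absorbs non-concavity without any loss. Its interpolation is a continuous form of the greedy linear bound for supermodular functions [11].

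**Lemma 2.** In Step 3, let $w$ be the distribution of the recommendations under the normalized weights. Put
$$\Phi(f)=\eta\ln\mathbb E_{x\sim w}\,e^{(f(x)-\mu x)/\eta}.$$
Then the amount spent, $X$, satisfies $\Phi(f)\le\mathbb E[f(X)-\lambda X]$ for every utility $f$ consistent with the forecast $p$.

*Proof.* If $\lambda\le p$ or $\lambda\ge cp$, then $X$ maximizes $f(x)-\lambda x$ over $[0,1]$. The claim follows from $\mu\ge\lambda$.

Let $p<\lambda<cp$. As $s$ grows, the numerator of (3) does not increase. The remaining part of the denominator is $\sum_{x^\pi\le s}w_\pi e^{(p-\mu)x^\pi/\eta}$, which does not decrease. So $a$ is nonincreasing, and $\{s:a(s)>Z\}$ is an initial interval. Consequently, every Lipschitz $\psi$ with $\psi(0)=0$ satisfies
$$\mathbb E[\psi(X)]=\int_0^1a(s)\psi'(s)\,ds.$$

Define $f^s(x)=px$ for $x\le s$, and $f^s(x)=ps+f(x)-f(s)$ for $x>s$. Then $f^0=f$ and $f^1=\varphi_1$. The map $s\mapsto\Phi(f^s)$ is Lipschitz. Its derivative is almost everywhere $-(f'(s)-p)\,\tilde a(s)$, where $\tilde a(s)$ is (3) with $f^s$ in place of $\varphi_s$.

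The functions $f^s$ and $\varphi_s$ agree on $[0,s]$, and $f^s\le\varphi_s$ on $(s,1]$. Hence $\tilde a(s)\le a(s)$. Since $f'\ge p$, integration gives
$$\Phi(f)-\Phi(\varphi_1)\le\int_0^1a(s)(f'(s)-p)\,ds=\mathbb E[f(X)-pX].$$
For $f=\varphi_0$ we have $f^s=\varphi_s$, so equality holds: $\Phi(\varphi_0)-\Phi(\varphi_1)=(c-1)p\,\mathbb EX$.

Put $r=(\lambda-p)/((c-1)p)$. These two facts and the concavity of the logarithm give
$$\begin{aligned}\Phi(f)-\mathbb E[f(X)-\lambda X]&\le\Phi(\varphi_1)+(\lambda-p)\mathbb EX\\&=(1-r)\Phi(\varphi_1)+r\Phi(\varphi_0)\\&\le\eta\ln\mathbb E_{x\sim w}\mathbb E_{v\sim D_{p,\lambda}}e^{x(v-\mu)/\eta}.\end{aligned}$$
Since $p$ is admissible for $\lambda$, we have $\mathbb E_ve^{(v-\mu)/\eta}\le1$. For $x\in[0,1]$, the map $z\mapsto z^x$ is concave, so $\mathbb E_ve^{x(v-\mu)/\eta}\le1$. The last line is therefore at most zero. □

**Theorem 1.** *Under Assumptions 1 and 2, for every $\lambda\ge L$ and $\pi\in\Pi$, KINK$(\Pi,\lambda)$ satisfies*
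$$Q^\pi\le(1+\epsilon)N\,G_h(\lambda)+\sum_t\mathbb E[f_t(X_t)-\lambda X_t].$$

*Proof.* Suppose Step 1 applies, so that $G_h(\lambda)=c\min(\lambda,U)$. If $\lambda\le p_t$, then $f_t(x)-G_h(\lambda)x\le f_t(1)-\lambda$ for all $x$. Otherwise $f_t(x)\le G_h(\lambda)x$. Summing over $t$ with $x=x_t^\pi$ proves the claim.

In the other case, the quantities $\Phi$ of Lemma 2 telescope. With the final weights, their sum is
$$\eta\ln\Big(\frac1K\sum_{\pi'}w_{\pi'}\Big)\ge Q^\pi-\mu N-\eta\ln K=Q^\pi-N(\mu+\eta h).$$
Lemma 2 and Step 2 complete the proof. □

## IV. Algorithm Design for Hard Constraints

### A. LADDER for ORP

Consider classes with rates $h_i$ and target ratios $\rho_i$. Suppose that
$$\int_L^\infty\frac{F(m)}{m^2}\,dm\le1,\qquad\text{where }F(m)=\max_i\frac{G_{h_i}(m)}{\rho_i}.\tag{5}$$
By Lemma 1(b), $F$ is nondecreasing and $\rho_{\min}=\min_i\rho_i\ge1+\ln(c\theta)$.

The scheme LADDER raises the price of money as it spends, like the threshold algorithm of [3]. It simulates copies of KINK for many prices in parallel and learns which copy to follow. For $0<\epsilon\le1/10$, define
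$$\lambda_j=(1+\epsilon)^jL,\qquad J=\min\{j:\lambda_j\ge cU\},\qquad\tau_j=\frac{c^2\lambda_j}{\epsilon},\qquad\beta=\frac{1-\epsilon}{(1+\epsilon)^2}.$$
Let $V_0=0$ and $V_j=\beta NF(\lambda_{j+1})$ for $1\le j\le J$. We assume that
$$N\ge3c^2\rho_{\min}\,\epsilon^{-2}\ln(kJ+1).\tag{6}$$

> **Algorithm 2: LADDER**
>
> Simulate KINK$(\Pi_i,\lambda_l)$ on all slots, for each $i\le k$ and $2\le l\le J+1$. Add one idle copy that never spends. Let $X_t^e$ be the amount proposed by copy $e$. Set $V=0$ and all scores $S_e=0$. In slot $t$:
>
> 1. The *phase* is the largest $j\le J$ with $V_j\le V$.
> 2. If $\lambda_j\le p_t$, spend $x_t=1$. If $\lambda_j\ge cp_t$, spend $x_t=0$.
> 3. Otherwise the slot is *contested*. Choose $e$ with probability proportional to $\exp(S_e/\tau_j)$, and spend a fresh sample $x_t$ of $X_t^e$.
> 4. Add $\lambda_jx_t$ to $V$. If the slot was contested, add $\mathbb E[f_t(X_t^e)-(1+\epsilon)\lambda_jX_t^e]$ to each $S_e$. The expectation is over $X_t^e$ alone.

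**Lemma 3.** Under (5) and (6), LADDER spends at most $N$ on every run.

*Proof.* Phase $J$ spends nothing. Phase $j<J$ spends at most $(V_{j+1}-V_j)/\lambda_j+1$, where the extra unit accounts for its last slot. Since $F$ is nondecreasing,
$$\sum_{j<J}(V_{j+1}-V_j)\,\mathbf 1[m\ge\lambda_{j+2}]\le\beta NF(m)\qquad(m\ge L).$$
Integrating against $dm/m^2$ gives $\sum_{j<J}(V_{j+1}-V_j)/\lambda_{j+2}\le\beta N$. The total spent is therefore at most $(1+\epsilon)^2\beta N+J=(1-\epsilon)N+J$. Finally, (6) gives
$$J\le1+2\ln(c\theta)/\epsilon\le2\rho_{\min}/\epsilon\le\epsilon N.\qquad\square$$

Let $j(t)$ be the phase of slot $t$. Let $s_t$ be the expectation of $f_t(x_t)-\lambda_{j(t)}x_t$ given the past, and put $S=\sum_ts_t$. With $V$ denoting its final value,
$$\mathbb E[Q^{alg}]=\mathbb E[V+S].\tag{7}$$

**Lemma 4.** Fix a run whose last slot has phase $j$. Put $\Gamma=c^2\epsilon^{-1}\min(\lambda_j,cU)\ln(kJ+1)$. Then every copy $e$ satisfies
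$$S+\Gamma\ge\sum_t\mathbb E[f_t(X_t^e)-\lambda_{j+1}X_t^e],$$
where the expectations are over $X_t^e$ alone. In particular, the idle copy gives $S+\Gamma\ge0$.

*Proof.* In an uncontested slot, $x_t$ maximizes $f_t(x)-\lambda_{j(t)}x$. So $s_t$ is at least the corresponding term on the right.

For contested slots we use a second-order estimate, as in [12]. Let
$$\Psi=\tau\ln\Big(\frac1{kJ+1}\sum_e\exp(S_e/\tau)\Big).$$
Initially $\Psi=0$. By the power mean inequality, increasing $\tau$ does not increase $\Psi$.

Take a contested slot, and write $\lambda=\lambda_{j(t)}$ and $\tau=\tau_{j(t)}$. Put $\bar x_e=\mathbb EX_t^e$ and $y_e=\mathbb E[f_t(X_t^e)-\lambda X_t^e]/\tau$. Since $p_t<\lambda<cp_t$,
$$|y_e|\le c\lambda\bar x_e/\tau\le1/2,\qquad y_e^2\le\epsilon\lambda\bar x_e/\tau.$$
The update multiplies $\exp(S_e/\tau)$ by
$$\exp(y_e-\epsilon\lambda\bar x_e/\tau)\le\exp(y_e-y_e^2)\le1+y_e.$$
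Thus $\Psi$ grows by at most $\tau\ln(1+s_t/\tau)\le s_t$.

Every contested slot has $\lambda_{j(t)}\le\min(\lambda_j,cU)$, so $\Psi\ge S_e-\Gamma$ after the last one. Hence the contested $s_t$ sum to at least $S_e-\Gamma$. Since $(1+\epsilon)\lambda_{j(t)}\le\lambda_{j+1}$, the score $S_e$ is at least the contested part of the right side. □

**Theorem 2.** *Under Assumptions 1 and 2 and conditions (5) and (6), LADDER is $(\rho_1,\dots,\rho_k)/(1-5\epsilon)$-competitive for every horizon.*

*Proof.* Lemma 3 gives feasibility. By (7), it suffices to show that $\rho_i(V+S)\ge(1-5\epsilon)Q^\pi$ on every run, for each $\pi\in\Pi_i$.

Let $j$ be the phase of the last slot. If $j=0$, every slot had $x_t=1$, so $V+S=\sum_tf_t(1)\ge Q^\pi$.

Let $j\ge1$ and put $H=NF(\lambda_{j+1})$. Apply Theorem 1 and Lemma 4 to the copy KINK$(\Pi_i,\lambda_{j+1})$. Since $S+\Gamma\ge0$ and $\rho_i\ge1$,
$$Q^\pi\le(1+\epsilon)\rho_iH+S+\Gamma\le(1+\epsilon)\rho_i(H+S+\Gamma).$$
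Lemma 1(b) gives $H\ge N\min(\lambda_j,cU)/\rho_{\min}$, so (6) implies $\Gamma\le\epsilon H$. Also $V\ge V_j=\beta H$. Therefore
$$V+S=(V-\Gamma)+(S+\Gamma)\ge(\beta-\epsilon)(H+S+\Gamma).$$
The claim follows because $(\beta-\epsilon)/(1+\epsilon)\ge1-5\epsilon$. □

For concave utilities, LADDER can be made deterministic by spending the mean of its distribution in each slot. Jensen's inequality then gives $Q^{alg}\ge V+S$, where $s_t$ is still computed from that distribution. The rest of the proof is unchanged.

### B. Problems with Other Constraints

The factor $\kappa$ is not special to a single budget. Suppose each slot has a finite action set, and the feasible action sequences do not depend on the utilities. Action $x$ has a forecast $p_t(x)\in[0,P]$, with $P$ known, and a utility $f_t(x)\in[p_t(x),cp_t(x)]$.

Let $\mathcal A$ be a possibly randomized algorithm that sees $f_t$ *before* acting. Suppose it is always feasible and is $\alpha$-competitive against the offline optimum on all such inputs.

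**Theorem 3.** *Fix $0<h<\infty$ and $0<\epsilon<1$, and let $K$ feasible policies give recommendations. There is an always feasible randomized algorithm that sees $f_t$ only after acting and satisfies*
$$\mathbb E[Q^{alg}]\ge\frac{(1-\epsilon)\,Q^\pi}{(\kappa(c,h)+\epsilon)\,\alpha}-\frac{cP\ln3}{\epsilon}$$
*for every policy with $\sum_tp_t(x_t^\pi)\ge P\ln(3K)/h$.*

We feed $\mathcal A$ artificial utilities chosen by defensive forecasting [14]. Related forecasts for agents with long-term constraints appear in [15].

*Proof.* Put $\kappa'=\kappa(c,h)+\epsilon$. The function $\eta h+\eta\ln\mathbb E_{D_{1,y}}e^{v/\eta}-\kappa(c,h)y$ is continuous, convex in $\eta$, and concave in $y\in[1,c]$. By (4), its infimum over $\eta$ is at most zero for each $y$. Sion's theorem gives one $\eta$ for which it is at most $\epsilon$ for all $y$.

Rescale this inequality, and recall that $\tau\ln\mathbb Ee^{v/\tau}$ is nonincreasing in $\tau$. For $0\le p\le P$ and $m\in[p,cp]$, we obtain
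$$\mathbb E_{D_{p,m}}\exp\frac{v-\kappa'm+\eta hp}{\eta P}\le1.\tag{8}$$

In slot $t$, we give $\mathcal A$ a vector $m_t$ from the box $\prod_x[p_t(x),cp_t(x)]$ and copy its action. Let $\sigma_t$ be the law of that action on the input $m_1,\dots,m_t$, averaged over all coins of $\mathcal A$. Define
$$W_t=\frac1K\sum_\pi\exp\Big(\sum_{u\le t}\frac{(f_u-\kappa'm_u+\eta hp_u)(x_u^\pi)}{\eta P}\Big)+\exp\Big(\frac\epsilon{cP}\sum_{u\le t}\langle(1-\epsilon)m_u-f_u,\sigma_u\rangle\Big).$$

Suppose $f_t$ is drawn from any distribution on the vertices of the box, and $m_t$ is its mean. Then $\mathbb EW_t\le W_{t-1}$. For the policy terms this is (8). For the last term it follows from $\mathbb Ee^{-\epsilon Z}\le e^{-\epsilon(1-\epsilon)\mathbb EZ}$, which holds for $Z\in[0,1]$.

There are finitely many vertices. The minimax theorem therefore gives a finitely supported distribution of $m_t$ such that $\mathbb EW_t\le W_{t-1}+2^{-t}$ for every vertex $f_t$. Convexity in $f_t$ extends this to the whole box. We draw $m_t$ from this distribution, independently of the coins of $\mathcal A$. As $W_0=2$, we get $\mathbb EW_T\le3$.

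Apply Jensen's inequality to the term of $\pi$ and to the last term. The hypothesis on $\pi$ gives the first bound below, and the last term gives the second:
$$Q^\pi\le\kappa'\,\mathbb E\sum_tm_t(x_t^\pi),\qquad\mathbb E[Q^{alg}]\ge(1-\epsilon)\,\mathbb E\sum_t\langle m_t,\sigma_t\rangle-\frac{cP\ln3}\epsilon.$$
Finally, $\alpha\sum_t\langle m_t,\sigma_t\rangle\ge\sum_tm_t(x_t^\pi)$ for every artificial input, because $\mathcal A$ is $\alpha$-competitive. □

## V. Performance Evaluation

We evaluate LADDER analytically, by proving matching lower bounds for all online algorithms.

### A. Hard Instances

We combine the rising prices of [2] with random experts, as used in [9].

A *stage* with parameters $(p,m,M)$ consists of $\lfloor N\rfloor$ groups of $M$ slots. Every slot has forecast $p$ and utility $f_t(x)=v_tx$, with independent slopes $v_t\sim D_{p,m}$. A *random policy* for the stage spends $1$ on one uniformly random slot in each group, and nothing elsewhere. All these choices are independent of each other and of the slopes.

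**Lemma 5.** Fix $p>0$, $m\in[p,cp]$, $h<\infty$, and $\gamma\in(0,1)$. There is an $M$, independent of $N$, such that the following holds for all large $N$. The best of $K'\ge\max\{1,e^{(h-o(1))N}\}$ random policies has expected QoS at least $(1-\gamma)Np\,g_h(m/p)$.

*Proof.* Call a slot *high* if its slope is $cp$. Let $r$ be the probability of this, and let $q^*$ be the maximizer in (2) for $y=m/p$. If $r=0$, then $g_h(m/p)=1$ and every policy earns $p\lfloor N\rfloor$.

Otherwise choose $0<q<q^*$ with $1+(c-1)q\ge(1-\gamma/3)g_h(m/p)$, and choose $0<r'<r$, as follows.

- If $q^*=r$, take $q<r'$.
- If $q^*>r$, take $q>r$ and $d(q\|r')<h$. This is possible because $d(q\|r)<d(q^*\|r)\le h$.

Call a group *good* if at least a fraction $r'$ of its slots are high. Choose $M$ so that a group is good with probability at least $1-\gamma/4$. With probability $1-o(1)$, at least $n=\lceil(1-\gamma/3)N\rceil$ groups are good.

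Condition on such slopes. The numbers of high slots chosen by the policies are independent, and each stochastically dominates $\mathrm{Bin}(n,r')$. In the first case, a single policy chooses at least $qn$ high slots with probability $1-o(1)$. In the second, Cramér's theorem [18] gives
$$\Pr[\mathrm{Bin}(n,r')\ge qn]=e^{-n(d(q\|r')+o(1))}.$$
Since $d(q\|r')<h$, some policy reaches $qn$ with probability $1-o(1)$.

Such a policy earns at least $np(1+(c-1)q)\ge(1-\gamma/3)^2Np\,g_h(m/p)$. □

The lemma also shows that $\kappa$ cannot be reduced in Theorem 3. Take one stage with $p=P$, $m=y^*p$, and $K=\lfloor e^{h\lfloor N\rfloor}/3\rfloor$ random policies. Regard each group as one slot with $M$ actions and no constraints, so that $\alpha=1$. An algorithm that acts before seeing the utilities earns $m$ per slot in expectation. The best policy earns nearly $\kappa(c,h)m$ per slot.

### B. Optimality Results

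We can now state the **main result**.

**Theorem 4.** *Under Assumptions 1 and 2, in the limit of Definition 2, the vector $(\rho_1,\dots,\rho_k)$ is achievable if and only if*
$$\int_L^\infty\max_i\frac{G_{h_i}(m)}{\rho_i}\,\frac{dm}{m^2}\le1.$$
*In particular, the least achievable ratio against one class of limiting rate $h$ is $R(c,\theta,h)$. The condition is necessary even when all utilities are linear.*

*Proof. Sufficiency.* Let $I_N$ be the integral computed with the actual rates $(\ln K_i)/N$. By Lemma 1(c) and dominated convergence, $I_N$ tends to a limit in $(0,1]$. The targets $I_N\rho_i$ satisfy (5). For each fixed $\epsilon$, they satisfy (6) when $N$ is large, so Theorem 2 applies.

*Necessity.* Let $F(m)=\max_iG_{h_i}(m)/\rho_i$. Fix a small $\gamma>0$ and levels $L<m_1<\dots<m_B=cU$.

For each $j$, let $i(j)$ attain the maximum in $F(m_j)$. By Lemma 1(c), there are a finite $h\le h_{i(j)}$ and an admissible $p$ with
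$$p\,g_h(m_j/p)\ge(1-\gamma)G_{h_{i(j)}}(m_j).$$
Build stage $j$ from these parameters using Lemma 5. Assign $\lfloor K_{i(j)}/B\rfloor$ members of $\Pi_{i(j)}$ to be its random policies. If $K_{i(j)}=\infty$, use $\lceil e^{hN}\rceil$ random schedules, which belong to that class. Unassigned policies spend nothing.

Present the stages in order to a $(1+\gamma)\rho$-competitive algorithm. Let $z_j$ be its expected spending in stage $j$. Each $x_t$ is independent of $v_t$. So if the input ends after stage $j$, the expected QoS of the algorithm is $Y_j=\sum_{l\le j}m_lz_l$.

Averaging the competitive guarantee over this random input and using Lemma 5 gives
$$Y_j\ge\frac{(1-\gamma)^2}{1+\gamma}\,NF(m_j).$$
With $m_{B+1}=\infty$, summation by parts gives
$$N\ge\sum_jz_j=\sum_jY_j\Big(\frac1{m_j}-\frac1{m_{j+1}}\Big).\tag{9}$$
Letting $\gamma\to0$, we obtain $\sum_jF(m_j)(1/m_j-1/m_{j+1})\le1$. The function $F$ is monotone, and constant beyond $cU$. So these sums converge to the integral as the levels are refined.

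The case $k=1$ now follows from Lemma 1(b). □

Integral conditions of this shape are known for guarantees in terms of the running maximum of an observed price [13]. Theorem 4 identifies the function $G_h$ that must be used when returns are hidden at decision time.

**Corollary 1.** The optimal ratio is continuous and nondecreasing in $h$, with
$$R(c,\theta,0)=1+\ln\theta+\ln c,\qquad R(c,\theta,\infty)=c(1+\ln\theta).$$
Moreover, $\kappa(c,h)\le1+\sqrt{(c-1)h}+(c-1)h$.

*Proof.* The first statements follow from (1), (2), and Lemma 1. The Hellinger bound $d(q\|r)\ge(\sqrt q-\sqrt r)^2$ gives
$$g_h(y)\le y+2\sqrt{(y-1)(c-1)h}+(c-1)h.$$
Divide by $y\ge1$ and use $2\sqrt{y-1}\le y$. □

For $c=\theta=10$, the two endpoints are about $5.61$ and $33.03$.

**Corollary 2.** In the limit of Definition 2:

(a) The ratios $\rho_i=\kappa(c,h_i)(1+\ln(c\theta))$ are achievable simultaneously. Thus one algorithm has the optimal coefficient of $\ln\theta$ against each class.

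(b) For $(h_1,h_2)=(0,\infty)$ and $\rho_1\le\rho_2\le c\rho_1$, the pair $(\rho_1,\rho_2)$ is achievable if and only if
$$\frac{c(1+\ln\theta)}{\rho_2}+\frac{\ln(\rho_2/\rho_1)}{\rho_1}\le1.$$

*Proof.* For (a), Lemma 1(b) gives $F(m)\le\min(m,cU)/(1+\ln(c\theta))$, which satisfies (5). For (b), put $m^*=cU\rho_1/\rho_2\in[U,cU]$. Then $F(m)=c\min(m,U)/\rho_2$ for $m\le m^*$, and $F(m)=\min(m,cU)/\rho_1$ for $m\ge m^*$. Integration gives the stated expression. □

By (b), an algorithm that keeps the ratio $c(1+\ln\theta)$ against the offline optimum can guarantee nothing better against classes of rate zero. Conceding an additive $c\ln c$ against the offline optimum brings the ratio against those classes down to its minimum, $1+\ln(c\theta)$.

Finally, we show that neither randomization nor feedback on the whole utility function can be dropped.

**Theorem 5.** *Fix $\rho<c(1+\ln\theta)$ and let $N\to\infty$. For large $N$, no algorithm of either kind below is $\rho$-competitive against $K$ policies on all utilities satisfying Assumptions 1 and 2:*

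*(a) a deterministic algorithm, if $K\to\infty$;*

*(b) a randomized algorithm that observes only $f_t(x_t)$ after slot $t$, if $K/N\to\infty$.*

*Proof.* Fix levels $L=m_1<\dots<m_B=U$, with $B=1$ if $L=U$. Part $j$ of the input has forecast $m_j$ and consists of $K'=\lfloor K/B\rfloor$ blocks of $\lfloor N\rfloor$ slots. Each block has a policy that spends $1$ on each of its slots and nothing elsewhere.

(a) Simulate the algorithm and set $f_t=\varphi_{x_t}$, so that the kink lies at its own decision. In part $j$ it earns $m_j$ per unit spent. Some block of that part receives at most $N/K'$, and the policy of that block earns at least $cm_j(\lfloor N\rfloor-N/K')$. The algorithm's QoS through part $j$ must therefore satisfy $Y_j\ge(1-o(1))cm_jN/\rho$.

(b) First let all utilities in part $j$ be $m_jx$, for every $j$. Let $Y_j$ be the algorithm's expected QoS through part $j$, and fix $\gamma\in(0,1)$. At most $N/\gamma$ slots receive more than $\gamma$. So some block of part $j$ contains such a slot with probability at most $N/(\gamma K')=o(1)$.

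Change the utilities of that block to $\varphi_\gamma$, and end the input after part $j$. The run is unchanged except with probability $o(1)$, so the algorithm earns at most $Y_j+o(N)$. The policy of the block earns at least $(1-\gamma)cm_j\lfloor N\rfloor$. Hence $Y_j\ge(1-\gamma-o(1))cm_jN/\rho$.

In both cases (9) applies. Letting $N\to\infty$ and then $\gamma\to0$ gives $\rho\ge c\sum_j(1-m_j/m_{j+1})$, with $m_{B+1}=\infty$. As the levels are refined, this tends to $c(1+\ln\theta)$, a contradiction. □

## VI. Conclusion

We determined the optimal large-budget competitive ratio of ORP against policy classes of every rate, for randomized algorithms that see each utility function after its slot. We also found all simultaneously achievable guarantees. A forecast error of factor $c$ adds $\ln c$ to the ratio against subexponentially many policies. Against $e^{hN}$ policies it multiplies the leading term by $\kappa(c,h)$, which tends to $c$ as $h$ grows.

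The exact formula is asymptotic in the budget and worst-case over classes of a given size. LADDER stores a weight for each policy and price, so efficient implementations for large structured classes remain open.
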